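\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\expec}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}

\title{An Averaging Proof of Last-Iterate Convergence for\\ Stochastic Subgradient Methods with Anchoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ryu, Yuan, and Yin proved that anchoring makes the last iterate of simultaneous stochastic subgradient descent converge on convex-concave minimax problems. Their proof follows the moving solution of a regularized problem and rests on the theory of resolvents. We give a short elementary proof in which no regularized problem appears. One inequality shows that a weighted average of the iterates clusters only at saddle points, and the same inequality shows that this forces the last iterate to converge. The argument covers every parameter choice for which their theorem is true, as well as the endpoint $\varepsilon=0$ that they left open. Applied along sample paths, it also gives almost sure convergence.
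\end{abstract}

\section{Introduction}
On a convex-concave minimax problem, the \textbf{averaged} iterates of simultaneous subgradient descent are easy to analyze: one expands a square and applies Jensen's inequality. The \textbf{last} iterate can circle the solution forever. Ryu, Yuan, and Yin \cite{ryy} remove the cycling with \emph{anchoring}, a vanishing pull toward the starting point. Their main result \cite[Theorem~4]{ryy} is that the anchored last iterate converges in $L^2$, with stochastic subgradients and with no smoothness or strict convexity.

This work shows that the easy analysis of averages is enough to prove that theorem. The average is used only in the proof, and the method is unchanged.

\paragraph{Organization.}
Section~\ref{s:anchoring} describes the method, explains the idea with an ODE, and states the results. Appendix~\ref{s:prelim} and Appendix~\ref{ss:main} contain the complete proof of the main theorem. The remaining appendices treat the parameter range and extensions.

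\paragraph{Contribution.}
Our contribution is the proof of Theorem~\ref{thm:main}, which contains \cite[Theorem~4]{ryy}. It consists of one expansion of a square, Jensen's inequality, a two-line lemma on real sequences, and the extraction of a convergent subsequence.

The statement in \cite{ryy} omits a condition, $p+\varepsilon<1$, that its proof uses. Corollary~\ref{cor:ryy} shows that the theorem is false whenever this condition fails, so imposing it loses nothing.

\paragraph{Prior work.}
Anchoring is a form of Halpern's iteration \cite{halpern} and of iterative Tikhonov regularization \cite{bp,bruck74}. The last-iterate analyses we know for such explicit gradient methods are of two kinds.

The first kind \emph{tracks the regularized solution} $\zeta_\lambda$, defined by $0\in G(\zeta_\lambda)+\lambda(\zeta_\lambda-z_0)$, where $G$ is the saddle subdifferential. This is the approach of \cite{bp,bruck74}, and of \cite{kns,ryy,zls} in the stochastic case. Before the iterates can be analyzed, it needs three results: that $\zeta_\lambda$ exists (by Minty's theorem or a minimax theorem), that $\zeta_\lambda$ tends to a solution as $\lambda\to0$, and that $\zeta_\lambda$ moves slowly. Our proof uses none of the three.

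The second kind \emph{compares consecutive iterates} to show that the gradient vanishes \cite{bc,surina,cz,chen}. It gives short proofs of rates, and \cite{surina,chen} improve the deterministic rate of \cite[Theorem~3]{ryy} in this way. These arguments require a Lipschitz gradient. They do not reach the present setting, where the subgradients need not vanish even along a convergent sequence of iterates.

\section{Stochastic subgradient descent with anchoring}
\label{s:anchoring}
Let $L:\reals^m\times\reals^n\to\reals$ and write $z=(x,u)$. Let $S$ be the set of saddle points, that is, of points $(x,u)$ with $L(x,u')\le L(x,u)\le L(x',u)$ for all $x',u'$. Throughout,
\begin{equation}
\text{$L$ is convex in $x$ and concave in $u$, and $S\neq\emptyset$.}\tag{A0}\label{A0}
\end{equation}
Put $G(z)=\partial_xL(x,u)\times\partial_u(-L)(x,u)$, and let $g(z;\omega)$ be a measurable oracle with $\tilde G(z):=\expec_\omega g(z;\omega)\in G(z)$. Given a starting point $z_0$, IID samples $\omega_k$, and rates $\alpha_k,\beta_k>0$, the method is
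\begin{equation}
z_{k+1}=z_k-\alpha_kg(z_k;\omega_k)+\beta_k(z_0-z_k).\tag{SSSGD-A}
\end{equation}

For a comparison point $w=(x',u')$, define the \emph{gap}
\[
\Delta_w(z)=L(x,u')-L(x',u).
\]
This is a finite convex function of $z$, hence continuous. It has three familiar properties, checked in Appendix~\ref{s:prelim}:
\begin{gather}
\Delta_w(z)\le\langle v,z-w\rangle\quad\text{for all }v\in G(z),\label{eq:gap1}\\
S=\{z:\Delta_w(z)\le0\text{ for all }w\},\label{eq:gap2}\\
\Delta_w(z)\ge0\quad\text{for all $w\in S$ and all $z$}.\label{eq:gap3}
\end{gather}
By \eqref{eq:gap2}, $S$ is closed and convex. We write $z_\star$ for the point of $S$ nearest to $z_0$.

\subsection{Continuous-time illustration}
\label{ss:ode}
This subsection is motivation, and the proofs do not depend on it. Take $z_0=0$ and $L$ smooth. Let $\lambda(t)$ decrease to $0$ with $\int^\infty\lambda=\infty$, and run the anchored flow together with a moving average:
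\[
\dot z=-G(z)-\lambda z,\qquad \dot{\bar z}=\lambda(z-\bar z).
\]
For any point $w$ and any smooth convex $f$,
\begin{align}
\frac{d}{dt}\|z-w\|^2&\le\lambda\big(\|w\|^2-\|z-w\|^2\big)-2\Delta_w(z)-\lambda\|z\|^2,\label{eq:ode1}\\
\frac{d}{dt}f(\bar z)&\le\lambda\big(f(z)-f(\bar z)\big).\label{eq:ode2}
\end{align}
The last two terms of \eqref{eq:ode1} are concave in $z$, so \eqref{eq:ode2} can cancel either one.

\paragraph{Two Lyapunov functions.}
Cancelling the first term, and then the second with $w=z_\star$, gives
\begin{align*}
U&=\lambda\|z-w\|^2+2\Delta_w(\bar z), & \dot U&\le\lambda\big(\lambda\|w\|^2-U\big),\\
V&=\|z-z_\star\|^2+\|\bar z\|^2, & \dot V&\le\lambda\big(\|z_\star\|^2-V\big).
\end{align*}
The first line yields $\limsup\Delta_w(\bar z)\le0$ for every $w$. So $\bar z$ clusters only in $S$, and $\liminf\|\bar z\|\ge\|z_\star\|$. The second line yields $\limsup V\le\|z_\star\|^2$. The term $\|\bar z\|^2$ uses up this entire bound, and therefore $\|z-z_\star\|\to0$.

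Neither computation differentiates $G$. This is why both carry over to noisy subgradients.

\paragraph{Related prior work.}
Inequality \eqref{eq:ode1} at $w=z_\star$ is in Cominetti, Peypouquet, and Sorin \cite[Proposition~6]{cps}, the closest antecedent of our argument. They deduce that $z(t)\to z_\star$ once the cluster points of \emph{the trajectory itself} are known to be solutions, which takes a separate argument. The new observation here is that it suffices to know this for \emph{an average}, where it follows from the same inequality by the ergodic reasoning of Bruck \cite{bruck77} and Nemirovski and Yudin \cite{ny}. Neu and Okolo \cite{no} use an anchor to absorb noise that grows with $\|z\|$ when bounding the gap of averaged iterates (see also \cite{amw}), and we absorb the noise in the same way.

\subsection{Discrete-time convergence analysis}
We require
\begin{gather}
\sum_{k=0}^\infty\beta_k=\infty,\qquad \frac{\alpha_k^2}{\beta_k}\to0,\qquad \lambda_k:=\frac{\beta_k}{\alpha_k}\text{ is nonincreasing with limit }0,\tag{A1}\label{A1}\\
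\expec_\omega\|g(z;\omega)\|^2\le R^2(1+\|z\|^2)\quad\text{for some $R$ and all $z$}.\tag{A2}\label{A2}
\end{gather}

\begin{theorem}\label{thm:main}
Under \eqref{A0}, \eqref{A1}, and \eqref{A2}, the iterates of SSSGD-A satisfy $\expec\|z_k-z_\star\|^2\to0$.
\end{theorem}

The proof, in Appendix~\ref{ss:main}, uses the discrete versions of $U$ and $V$.

The setting of \cite{ryy} is the schedule
\begin{equation}
\alpha_k=\frac{1-p}{(k+1)^p},\qquad\beta_k=\frac{(1-p)\gamma}{(k+1)^{1-\varepsilon}},\label{eq:schedule}
\end{equation}
with an oracle that satisfies, for independent $\omega,\omega'$ and all $z,z'$,
\begin{equation}
\expec\|g(z;\omega)-g(z';\omega')\|^2\le R_1^2\|z-z'\|^2+R_2^2.\label{eq:ryy-noise}
\end{equation}

\begin{corollary}[Theorem 4 of \cite{ryy}, with its exact range]\label{cor:ryy}
Use \eqref{eq:schedule} with $p\in(1/2,1)$, $\varepsilon\in[0,1/2)$, and $\gamma>0$. If $p+\varepsilon<1$, then $z_k\to z_\star$ in $L^2$ on every problem satisfying \eqref{A0} and \eqref{eq:ryy-noise}. If $p+\varepsilon\ge1$, there is such a problem, with no noise, on which $z_k$ does not converge to a saddle point.
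\end{corollary}

\begin{theorem}\label{thm:as}
Under \eqref{A0}, \eqref{A1}, \eqref{A2}, and $\sum_k\alpha_k^2<\infty$, we also have $z_k\to z_\star$ almost surely.
\end{theorem}

Since $p>1/2$, Theorem~\ref{thm:as} applies throughout the convergent range of Corollary~\ref{cor:ryy}.

\paragraph{Further discussion.}
In \cite{ryy}, the regularized solution moves by $\mathcal O(1/k)$ per step, and $\varepsilon>0$ makes the contraction $\beta_k$ dominate this drift. The authors expected that the restriction could be removed. Our comparison points are fixed, so there is no drift and $\varepsilon=0$ needs no extra work.

\section{Conclusion}
The last iterate of the anchored method converges because its average approaches the solution set. The proof uses $L$ only through the convexity of the gap and \eqref{eq:gap1}--\eqref{eq:gap3}. It therefore also gives the extension to monotone operators in Hilbert space noted in \cite{ryy}, and it allows projections (Appendix~\ref{ss:ext}).

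Like the original theorem, our results give no rate. The one qualitative step is the passage from a small gap at the average to a lower bound on its norm. Quantifying that step under an error bound is a natural next question.

\begin{thebibliography}{99}
\small
\bibitem{amw} A.~Alacaoglu, Y.~Malitsky, and S.~J. Wright. Towards weaker variance assumptions for stochastic optimization. Preprint, 2025.
\bibitem{bp} A.~B. Bakushinskii and B.~T. Polyak. On the solution of variational inequalities. \emph{Soviet Math. Dokl.}, 15, 1974.
\bibitem{bc} R.~I. Bo\c{t} and E.~Chenchene. Extra-gradient method with flexible anchoring: Strong convergence and fast residual decay. arXiv:2410.14369, 2024.
\bibitem{bruck74} R.~E. Bruck. A strongly convergent iterative solution of $0\in U(x)$ for a maximal monotone operator $U$ in Hilbert space. \emph{J. Math. Anal. Appl.}, 48, 1974.
\bibitem{bruck77} R.~E. Bruck. On the weak convergence of an ergodic iteration for the solution of variational inequalities for monotone operators in Hilbert space. \emph{J. Math. Anal. Appl.}, 61, 1977.
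\bibitem{cz} Y.~Cai and W.~Zheng. Last-iterate convergence of anchored gradient descent. arXiv:2604.12235, 2026.
\bibitem{chen} Z.~Chen. A unifying view of anchoring via operator-side Tikhonov regularization. arXiv:2605.30905, 2026.
\bibitem{cps} R.~Cominetti, J.~Peypouquet, and S.~Sorin. Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization. \emph{J. Differential Equations}, 245:3753--3763, 2008.
\bibitem{hh} P.~Hall and C.~C. Heyde. \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.
\bibitem{halpern} B.~Halpern. Fixed points of nonexpanding maps. \emph{Bull. Amer. Math. Soc.}, 73, 1967.
\bibitem{kns} J.~Koshal, A.~Nedi\'c, and U.~V. Shanbhag. Regularized iterative stochastic approximation methods for stochastic variational inequality problems. \emph{IEEE Trans. Automat. Control}, 58, 2013.
\bibitem{ny} A.~S. Nemirovski and D.~B. Yudin. Ces\`aro convergence of the gradient method of approximating saddle points of convex-concave functions. \emph{Dokl. Akad. Nauk SSSR}, 239, 1978.
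\bibitem{no} G.~Neu and N.~Okolo. Dealing with unbounded gradients in stochastic saddle-point optimization. arXiv:2402.13903, 2024.
\bibitem{rs} H.~Robbins and D.~Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In \emph{Optimizing Methods in Statistics}, 1971.
\bibitem{ryy} E.~K. Ryu, K.~Yuan, and W.~Yin. ODE analysis of stochastic gradient methods with optimism and anchoring for minimax problems. arXiv:1905.10899, 2019.
\bibitem{surina} A.~Surina, A.~Suggala, G.~Tsoukalas, A.~Kovsharov, S.~Shirobokov, F.~J.~R. Ruiz, P.~Kohli, and S.~Chaudhuri. An improved last-iterate convergence rate for anchored gradient descent ascent. arXiv:2604.03782, 2026.
\bibitem{xu} H.-K. Xu. Iterative algorithms for nonlinear operators. \emph{J. London Math. Soc.}, 66, 2002.
\bibitem{zls} T.~Zheng, J.~Li, and A.~M.-C. So. Last-iterate convergence of single-loop stochastic methods for constrained convex-concave minimax problems. arXiv:2607.11056, 2026.
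\end{thebibliography}

\appendix

\section{Notation and preliminaries}
\label{s:prelim}
Write $g_k=g(z_k;\omega_k)$ and $\cF_k=\sigma(\omega_0,\dots,\omega_{k-1})$, so that $\expec[g_k\,|\,\cF_k]=\tilde G(z_k)$. Translating the coordinates changes only the constant in \eqref{A2}, so we take $z_0=0$. Then $z_\star$ is the point of least norm in $S$.

To check \eqref{eq:gap1}, add the subgradient inequalities for $v=(v_x,v_u)\in G(z)$:
\[
L(x,u)-L(x',u)\le\langle v_x,x-x'\rangle,\qquad L(x,u')-L(x,u)\le\langle v_u,u-u'\rangle.
\]
For \eqref{eq:gap2}, the two saddle inequalities imply $\Delta_w(z)\le0$, and they are its special cases $x'=x$ and $u'=u$. Finally, \eqref{eq:gap3} follows from \eqref{eq:gap2} and $\Delta_w(z)=-\Delta_z(w)$.

The following lemma is standard; compare \cite{xu}.

\begin{lemma}\label{lem:seq}
Let $\sum_kb_k=\infty$. Suppose that $b_k\in[0,1]$ and $s_{k+1}\le(1-b_k)s_k+b_kr_k$ for all large $k$, where $s_k,r_k\in\reals$. Then $\limsup s_k\le\limsup r_k$.
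\end{lemma}
\begin{proof}
If $c>\limsup r_k$, then $(s_{k+1}-c)_+\le(1-b_k)(s_k-c)_+\le e^{-b_k}(s_k-c)_+$ for all large $k$. Hence $(s_k-c)_+\to0$.
\end{proof}

\section{Analysis of Theorem~\ref{thm:main}}

\paragraph{Proof outline.}
We derive one inequality, \eqref{eq:key}, and use it three times: to bound the iterates, to locate their average, and to locate the last iterate.

\subsection{Proof of Theorem~\ref{thm:main}}
\label{ss:main}

\paragraph{The inequality.}
Since $z_{k+1}=z_k-\alpha_k(g_k+\lambda_kz_k)$ and $2\langle z,z-w\rangle=\|z-w\|^2+\|z\|^2-\|w\|^2$, every $w$ satisfies
\begin{equation}
\begin{split}
&\|z_{k+1}-w\|^2+2\alpha_k\langle g_k,z_k-w\rangle\\
&\qquad=(1-\beta_k)\|z_k-w\|^2+\beta_k\big(\|w\|^2-\|z_k\|^2\big)+\alpha_k^2\|g_k+\lambda_kz_k\|^2.
\end{split}\label{eq:square}
\end{equation}
By \eqref{A2}, with $C=2R^2+2\lambda_0^2$,
\begin{equation}
\expec\big[\|g_k+\lambda_kz_k\|^2\,\big|\,\cF_k\big]\le C(1+\|z_k\|^2).\label{eq:moment}
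\end{equation}
In particular, every $z_k$ and $g_k$ is in $L^2$, by induction. Put
\[
D_k(w)=\expec\|z_k-w\|^2,\qquad\mu_k=\expec z_k,\qquad\delta_k=C\alpha_k^2/\beta_k.
\]
By \eqref{A1}, both $\delta_k$ and $\beta_k=\lambda_k^2\delta_k/C$ tend to $0$. Choose $K$ so that both are at most $1$ for $k\ge K$, and consider only these $k$. Conditioning on $\cF_k$, \eqref{eq:gap1}, and Jensen's inequality give
\[
\expec\langle g_k,z_k-w\rangle\ge\expec\Delta_w(z_k)\ge\Delta_w(\mu_k).
\]
Take expectations in \eqref{eq:square} and use \eqref{eq:moment} and $\expec\|z_k\|^2\ge\|\mu_k\|^2$ to get
\begin{equation}
D_{k+1}(w)+2\alpha_k\Delta_w(\mu_k)\le(1-\beta_k)D_k(w)+\beta_k\big(\|w\|^2+\delta_k-(1-\delta_k)\|\mu_k\|^2\big).\label{eq:key}
\end{equation}
For $w=z_\star$, the gap term can be dropped by \eqref{eq:gap3}. Lemma~\ref{lem:seq} then gives $\limsup D_k(z_\star)\le\|z_\star\|^2$, so $\mu_k$ is bounded.

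\paragraph{The average.}
Define $\bar z_K=\mu_K$ and $\bar z_{k+1}=(1-\beta_k)\bar z_k+\beta_k\mu_k$. For every convex $f$,
\begin{equation}
f(\bar z_{k+1})\le(1-\beta_k)f(\bar z_k)+\beta_kf(\mu_k).\label{eq:convex}
\end{equation}
Fix $w$ and let $U_k=\lambda_kD_k(w)+2\Delta_w(\bar z_k)$. Multiply \eqref{eq:key} by $\lambda_k$ and add \eqref{eq:convex} with $f=2\Delta_w$. The terms $2\beta_k\Delta_w(\mu_k)$ cancel, and $\lambda_{k+1}\le\lambda_k$ gives
\[
U_{k+1}\le(1-\beta_k)U_k+\beta_k\lambda_k\big(\|w\|^2+1\big).
\]
By Lemma~\ref{lem:seq}, $\limsup2\Delta_w(\bar z_k)\le\limsup U_k\le0$. Since $w$ is arbitrary, every cluster point of $\bar z_k$ lies in $S$ by \eqref{eq:gap2}, and so has norm at least $\|z_\star\|$. Every bounded subsequence has a cluster point, so
\begin{equation}
\liminf\|\bar z_k\|^2\ge\|z_\star\|^2.\label{eq:lower}
\end{equation}

\paragraph{The last iterate.}
Let $V_k=D_k(z_\star)+\|\bar z_k\|^2$. Add \eqref{eq:key} with $w=z_\star$ to \eqref{eq:convex} with $f=\|\cdot\|^2$, again dropping the gap term:
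\[
V_{k+1}\le(1-\beta_k)V_k+\beta_k\big(\|z_\star\|^2+\delta_k(1+\|\mu_k\|^2)\big).
\]
By Lemma~\ref{lem:seq}, $\limsup V_k\le\|z_\star\|^2$. Together with \eqref{eq:lower}, this gives $D_k(z_\star)\to0$.
\hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor:ryy}}
Set $z'=0$ in \eqref{eq:ryy-noise} and apply Jensen's inequality in $\omega'$. This gives $\expec\|g(z;\omega)-\tilde G(0)\|^2\le R_1^2\|z\|^2+R_2^2$, which implies \eqref{A2}. The schedule \eqref{eq:schedule} has
\[
\sum_k\beta_k=\infty,\qquad\frac{\alpha_k^2}{\beta_k}=\frac{1-p}{\gamma}(k+1)^{1-2p-\varepsilon}\to0,\qquad\lambda_k=\gamma(k+1)^{p+\varepsilon-1}.
\]
If $p+\varepsilon<1$, then \eqref{A1} holds and Theorem~\ref{thm:main} applies.

If $p+\varepsilon\ge1$, then $\lambda_k\ge\gamma$. Take $L(x,u)=\frac12(x-1)^2-\frac12u^2$ on $\reals\times\reals$, with exact gradients and $z_0=0$. Then \eqref{eq:ryy-noise} holds with $R_1=1$ and $R_2=0$, and the only saddle point is $(1,0)$. With $b_k=\alpha_k+\beta_k\to0$, the update reads
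\[
x_{k+1}=(1-b_k)x_k+\frac{b_k}{1+\lambda_k}.
\]
Lemma~\ref{lem:seq} gives $\limsup x_k\le1/(1+\gamma)<1$.
\hfill$\blacksquare$

\subsection{Extensions of Theorem~\ref{thm:main}}
\label{ss:ext}
\paragraph{Monotone operators.}
Let $G$ be a maximal monotone operator on a real Hilbert space, with $S=G^{-1}(0)\ne\emptyset$ and an oracle as above. Index the gaps by pairs $(w,v)$ with $v\in G(w)$, and set $\Delta_{w,v}(z)=\langle v,z-w\rangle$. Then \eqref{eq:gap1} is monotonicity, and \eqref{eq:gap2} follows from the definition of maximality. In place of \eqref{eq:gap3}, use $\Delta_{z_\star,0}=0$. These gaps are affine and weakly continuous, and the norm is weakly lower semicontinuous, so \eqref{eq:lower} follows by taking weak cluster points. The rest of the proof is unchanged and gives $\expec\|z_k-z_\star\|^2\to0$.

\paragraph{Projections.}
Let $Z\ni z_0$ be a product of closed convex sets in $\reals^m$ and $\reals^n$, let $S\neq\emptyset$ be the set of saddle points of $L$ over $Z$, and project each update onto $Z$. For $w\in Z$, the projection does not increase the distance to $w$, so \eqref{eq:square} holds with $\le$. Properties \eqref{eq:gap2} and \eqref{eq:gap3} hold with all points restricted to $Z$. Since $\mu_k,\bar z_k\in Z$, the same proof applies.

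\section{Analysis of Theorem~\ref{thm:as}}

\paragraph{Proof outline.}
We repeat the argument along each sample path, after showing that the noise contributes a convergent series.

\paragraph{Preliminary results.}
We use two textbook facts \cite[Chapter~2]{hh}. A nonnegative supermartingale converges almost surely. A series of martingale differences $d_k$ converges almost surely on the event $\sum_k\expec[d_k^2\,|\,\cF_k]<\infty$.

Lemma~\ref{lem:seq} remains true if a term $e_k$ is added to the right side of its recursion, provided $\sum_ke_k$ converges. To see this, put $t_k=\sum_{j\ge k}e_j\to0$ and apply the lemma to $s_k+t_k$ and $r_k+t_k$.

\subsection{Proof of Theorem~\ref{thm:as}}

\paragraph{Bounded paths.}
Let $B$ be the closed ball with center $z_\star$ and radius $\|z_\star\|$. Let $w_k$ be the projection of $z_k$ onto $B$, and put $Y_k=1+\|z_k-w_k\|^2$. The vector $z_k-w_k$ is a nonnegative multiple of $z_k-z_\star$, so $\langle\tilde G(z_k),z_k-w_k\rangle\ge0$ by \eqref{eq:gap1} and \eqref{eq:gap3}. Since $0\in B$, we also have $\langle z_k,z_k-w_k\rangle\ge0$. By \eqref{eq:moment} and the boundedness of $B$, there is a constant $C'$ with
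\[
\expec[Y_{k+1}\,|\,\cF_k]\le1+\expec\big[\|z_{k+1}-w_k\|^2\,\big|\,\cF_k\big]\le Y_k+C\alpha_k^2(1+\|z_k\|^2)\le(1+C'\alpha_k^2)Y_k.
\]
As in \cite{rs}, $Y_k/\prod_{j<k}(1+C'\alpha_j^2)$ is a nonnegative supermartingale. The product converges, so $\sup_k\|z_k\|<\infty$ almost surely.

\paragraph{The noise.}
For fixed $w$, put
\[
e_k(w)=\alpha_k^2\|g_k+\lambda_kz_k\|^2-2\alpha_k\langle g_k-\tilde G(z_k),z_k-w\rangle.
\]
The first terms are nonnegative and have summable expectations, by \eqref{eq:moment} and Theorem~\ref{thm:main}. The second terms are martingale differences with conditional variances at most $4R^2\alpha_k^2(1+\|z_k\|^2)\|z_k-w\|^2$, and these are summable on bounded paths. Both statements persist after multiplication by $\lambda_k\le\lambda_0$.

Let $W$ be a countable dense set containing $z_\star$. Almost surely, $z_k$ is bounded and both $\sum_ke_k(w)$ and $\sum_k\lambda_ke_k(w)$ converge for every $w\in W$. Fix such a path.

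\paragraph{Main proof.}
Now define $\bar z_K=z_K$ and $\bar z_{k+1}=(1-\beta_k)\bar z_k+\beta_kz_k$. For $w\in W$, let
\[
U_k=\lambda_k\|z_k-w\|^2+2\Delta_w(\bar z_k),\qquad V_k=\|z_k-z_\star\|^2+\|\bar z_k\|^2.
\]
Combining \eqref{eq:square}, \eqref{eq:gap1}, \eqref{eq:gap3}, and convexity as in Appendix~\ref{ss:main} gives
\begin{align*}
U_{k+1}&\le(1-\beta_k)U_k+\beta_k\lambda_k\|w\|^2+\lambda_ke_k(w),\\
V_{k+1}&\le(1-\beta_k)V_k+\beta_k\|z_\star\|^2+e_k(z_\star).
\end{align*}
Hence $\limsup U_k\le0$ and $\limsup V_k\le\|z_\star\|^2$. Each cluster point $y$ of $\bar z_k$ thus has $\Delta_w(y)\le0$ for $w\in W$. This extends to all $w$ because $w\mapsto\Delta_w(y)=-\Delta_y(w)$ is continuous. So $y\in S$, which gives $\liminf\|\bar z_k\|\ge\|z_\star\|$, and the bound on $V_k$ yields $z_k\to z_\star$.
\hfill$\blacksquare$

\end{document}
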